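\documentclass[11pt,letterpaper]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic,sectsty}
\sectionfont{\large\sffamily\bfseries}
\subsectionfont{\normalsize\sffamily\bfseries}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\gain}{gain}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\cee}{\mathcal{C}}
\newcommand{\eff}{\mathcal{F}}
\newcommand{\ex}{\mathbb{E}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{observation}{Observation}
\newtheorem{definition}{Definition}

\begin{document}

\title{\Large\sffamily\bfseries A sharp approximation threshold for module discovery\\ by size-bounded correlation clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Genes of one cancer pathway tend to be mutated in different patients. The C$^3$ method of Hou et al.\ searches for such gene modules by correlation clustering with a bound $K$ on the cluster size. Its guarantee concerns the total weight of disagreements, and when $K$ is small compared with the number of genes, that guarantee is met even by a clustering with no modules at all. The modules themselves are measured by the \emph{gain}, the positive minus the negative weight inside the clusters. For signed weights, the best known approximation ratio for the gain was linear in $K$.
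We show that the optimal ratio is $(\gamma+o(1))\ln K$, where $\gamma=3.088\ldots$ is an explicit constant. A deterministic algorithm, polynomial for each fixed $K$, attains this ratio for arbitrary weights. Improving the constant is NP-hard, even when the weights are computed from a mutation matrix by the formulas of C$^3$. If the number of modules is also limited, the optimal ratio becomes $(\frac14+o(1))(\ln K/\ln\ln K)^2$. The same methods determine the integrality gap of the cluster linear program for the gain. They also rule out every constant ratio for complete $\pm1$ instances without a size bound, which answers a question of Bullinger et al.
\end{abstract}

\section{Introduction}

A tumor usually needs only one alteration to disrupt a given pathway. Across a cohort, the genes of a driver pathway are therefore mutated in many patients, but rarely in the same patient. Dendrix~\cite{Vandin}, Multi-Dendrix~\cite{Multi} and CoMEt~\cite{Comet} use this pattern to look for a few small gene modules. Hou, Emad, Puleo, Ma and Milenkovic~\cite{Hou} proposed to find many modules at once. Their method, C$^3$, turns the evidence about each pair of genes into a positive and a negative weight, and then solves a correlation clustering problem~\cite{BBC} with bounded cluster sizes.

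The theory of this problem has concentrated on the weight of disagreements. The authors of~\cite{PM} introduced the size bound and obtained constant ratios for restricted weights. C$^3$ normalizes its weights to obtain a $9$-approximation, and a ratio of $1.7537+\varepsilon$ is now known for unweighted instances~\cite{Ma}.

These guarantees, however, say little about small modules. A gene can share a cluster with only $K-1$ others, so most positive edges are cut by every admissible clustering. Their weight swamps the difference between a good solution and an empty one (Observation~\ref{obs:empty}). To compare the modules found with the best possible modules, one has to approximate the net weight inside the clusters, which we call the gain.

Maximizing the gain is the clique partitioning problem~\cite{GW,MT}, and it is also welfare maximization in additively separable hedonic games. On $n$ vertices and without a size bound, it is NP-hard to approximate within $n^{1-\varepsilon}$~\cite{FKV,BCMSZ}. With size bound $K$, a maximum-weight matching is a $K$-approximation; see~\cite{FK,Levinger,BR} for arguments of this kind. For fixed $K$, weighted set packing algorithms give roughly $K/2$~\cite{Berman,Neuwohner}. To our knowledge, no ratio sublinear in $K$ was known for signed weights.

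Here we determine the approximability of the gain, including the leading constant. The answer is $(\gamma+o(1))\ln K$, and it requires no restriction on the weights. Pairwise scores are essential to this result: if every candidate module may have an arbitrary score, the problem is weighted set packing, which is NP-hard to approximate within $\Omega(K/\ln K)$~\cite{HSS}.

Section~\ref{sec:approach} explains the ideas and their relation to earlier work. Section~\ref{sec:methods} defines the weights, the algorithm and the performance criteria. The theorems are stated in Section~\ref{sec:results} and discussed in Section~\ref{sec:discussion}. Their proofs are in the Supplement.

\section{Approach}\label{sec:approach}

We start from a linear program (LP) with one variable for each candidate module. The usual way to round it is to sample modules and give each gene to the first one that contains it. A pair of genes then stays together with a probability between one half and all of its LP value. This suffices when the weights have one sign. With both signs, the weight of a module may be a small difference of two large sums, and unequal survival probabilities can destroy it.

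Our algorithm makes the probabilities equal. It samples at $L$ times the rate prescribed by the LP and divides each gene into $B$ equal shares, where $B>L$. Every sampled module receives one share of each of its genes, and every gene follows one of its shares at random. Each pair in the module then survives with probability exactly $1/B^2$, whatever its sign, so the clustering collects a fraction $L/B^2$ of the LP value.

A gene requested more than $B$ times has to be withdrawn. We show that a module used by an optimal LP solution keeps almost all of its expected value if each gene is withdrawn with probability $o(1/\sqrt K)$, however the withdrawals are correlated. Maximizing $L/B^2$ subject to this bound on a Poisson tail produces the constant $\gamma$.

The lower bound shows that this kind of sharing is all that an efficient algorithm can do. We encode each element of a set packing instance by a class of identical genes. The weights force a profitable cluster to take nearly equal fractions of the classes of one set, and its gain is about the square of that fraction. The problem thus becomes that of maximizing the squared Euclidean norm of a fractional matching. For this problem we prove a sharp hardness result, in which the same Poisson tail appears.

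The closest earlier work is as follows. The LP appears in~\cite{MT}, and it is the cluster LP of~\cite{Cao} with a size bound. Constant-factor rounding of such programs is known for pairwise valuations that are nonnegative~\cite{ABDR} or monotone~\cite{MPH}. Sampling with logarithmic congestion goes back to~\cite{RT}, and scaling down to preserve a signed quadratic form was used for semidefinite programs in~\cite{CW}. Our hardness gadget is a variant of the partition systems of Feige~\cite{Feige}. Such systems were applied to packing in~\cite{Nisan,HSS} and to Poisson-type thresholds for coverage in~\cite{BFGG}. We also use the shifting argument of Motzkin and Straus~\cite{MS}, and the device of simulating weights by random signs (cf.~\cite{AA}).

\section{Methods}\label{sec:methods}

\subsection{Clustering Weights}

Let $V$ be a set of $n$ vertices, or genes. Each pair $uv$ has rational weights $w^+_{uv},w^-_{uv}\ge0$. A clustering $\cee$ is a partition of $V$. It pays $w^+_{uv}$ for separating $u$ from $v$ and $w^-_{uv}$ for joining them, and $\cost(\cee)$ is the total payment. Put
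\[
w_{uv}=w^+_{uv}-w^-_{uv},\qquad w(S)=\sum_{\{u,v\}\subseteq S}w_{uv},\qquad \gain(\cee)=\sum_{C\in\cee}w(C).
\]
Then
\begin{equation}\label{eq:costgain}
\cost(\cee)=\sum_{uv}w^+_{uv}-\gain(\cee).
\end{equation}
Thus the gain is the saving over the clustering into singletons, and the two objectives have the same optimal solutions. A \emph{module} is a cluster with at least two vertices. A clustering is \emph{$K$-bounded} if all its clusters have at most $K$ vertices. (The bound is written $K+1$ in~\cite{Hou}.)

Our algorithm accepts any weights. For the lower bounds we use the mutual exclusivity and coverage (ME-CO) weights of~\cite{Hou}. Let $\mathcal S(u)$ be the set of patients in which gene $u$ is mutated. Let $T(J)$ be the $J$th percentile of $|\mathcal S(u)\triangle\mathcal S(v)|$ over all pairs of genes. For a scaling parameter $a$, set
\begin{equation}\label{eq:meco}
w^-_{uv}=a\,\frac{|\mathcal S(u)\cap\mathcal S(v)|}{\min(|\mathcal S(u)|,|\mathcal S(v)|)},\qquad
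w^+_{uv}=\min\Big\{1,\frac{|\mathcal S(u)\triangle\mathcal S(v)|}{T(J)}\Big\}.
\end{equation}
If the two weights of a pair sum to less than $1$, they are scaled up to sum to $1$. We regard a rational $a>1$ and $J\in(0,100)$ as fixed. The default in~\cite{Hou} is $J=95$.

\subsection{Clustering Algorithms}

Let $t\le n$ be a bound on the number of modules; the choice $t=n$ imposes no restriction. We use the following LP, in which $S$ ranges over the sets with $2\le|S|\le K$:
\begin{equation}\label{eq:lp}
\text{maximize }\sum_S w(S)z_S\quad\text{subject to}\quad
\sum_{S\ni v}z_S\le1\ \ (v\in V),\qquad \sum_S z_S\le t,\qquad z\ge0.
\end{equation}
Its value is denoted by $\LP_{K,t}$, or by $\LP_K$ when $t=n$. An optimal solution is rounded by Algorithm~\ref{alg}.

\begin{algorithm}[ht]
\caption{Rounding by equal shares}\label{alg}
\begin{algorithmic}[1]
\REQUIRE an optimal solution $z$ of \eqref{eq:lp} and integers $1\le L\le B$.
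\STATE Draw $S_1,\dots,S_{Lt}$ independently. Each draw equals $S$ with probability $z_S/t$, and is empty with the remaining probability.
\STATE Let $U$ be the set of vertices that lie in $S_j$ for more than $B$ indices $j$.
\STATE Let $T_j=S_j\setminus U$ if $w(S_j\setminus U)>0$, and let $T_j=\emptyset$ otherwise.
\STATE Independently for each vertex $v$, choose at most one index, so that each $j$ with $v\in T_j$ is chosen with probability exactly $1/B$.
\STATE Vertices that chose the same index form a cluster. All other vertices are singletons.
\end{algorithmic}
\end{algorithm}

Step 4 is possible because no vertex lies in more than $B$ of the sets $T_j$. The output is $K$-bounded and has at most $Lt$ modules. The best choice of $L$ and $B$ is governed by
\begin{equation}\label{eq:gamma}
h(\beta)=\beta\ln\beta-\beta+1,\qquad \gamma=\min_{\beta>1}\frac{\beta^2}{2h(\beta)}=3.088\ldots
\end{equation}
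The minimum is attained at the root $\beta_*=4.921\ldots$ of $\beta\ln\beta=2(\beta-1)$.

\subsection{Evaluation methods}

Let $\OPT_K$ be the largest gain of a $K$-bounded clustering, and let $\OPT_{K,t}$ be the largest gain of one with at most $t$ modules. These are at most $\LP_K$ and $\LP_{K,t}$, respectively. An algorithm has \emph{ratio} $\rho$ if its gain is always at least $1/\rho$ times the optimum. The following observation is our reason for evaluating the gain.

\begin{observation}\label{obs:empty}
For ME-CO weights with $J=95$ and $n-1>20(K-1)$, the clustering into singletons costs at most $\big(1-\frac{20(K-1)}{n-1}\big)^{-1}$ times as much as the best $K$-bounded clustering.
\end{observation}

Indeed, at least $5\%$ of the pairs have $w^+_{uv}=1$, so the sum in \eqref{eq:costgain} is at least $n(n-1)/40$, while the gain is at most $n(K-1)/2$. With these weights, singletons are already a $9$-approximation of the cost for $K\le6$ on the $130$ breast cancer genes of~\cite{Hou}, and for $K\le8$ on the $170$ glioblastoma genes. For fixed $K$ the factor tends to $1$ as genes are added.

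\section{Results}\label{sec:results}

In this section $o(1)$ denotes a quantity that depends only on $K$ and tends to $0$ as $K\to\infty$. Running times omit a polynomial in the encoding length of the weights.

\subsection{Performance evaluation}

Our main result is that Algorithm~\ref{alg} is asymptotically optimal.

\begin{theorem}\label{thm:main}
\begin{enumerate}
\item[(a)] For arbitrary weights, a deterministic algorithm finds in time $n^{O(K)}$ a $K$-bounded clustering $\cee$ with
\[
\gain(\cee)\ge\frac{\LP_K}{(\gamma+o(1))\ln K}.
\]
\item[(b)] For every $\varepsilon>0$ and every sufficiently large fixed $K$, it is NP-hard to approximate $\OPT_K$ within $(\gamma-\varepsilon)\ln K$. This holds for ME-CO weights given by a binary mutation matrix, and even if the algorithm may output clusters of any size.
\end{enumerate}
\end{theorem}

By \eqref{eq:costgain}, the better of this clustering and the output of C$^3$ satisfies the guarantees of both. For the LP itself, the threshold holds without any complexity assumption.

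\begin{theorem}\label{thm:gap}
The supremum of $\LP_K/\OPT_K$ over instances with $\OPT_K>0$ is $(\gamma+o(1))\ln K$. Without a size bound, the supremum over instances on $n$ vertices is $(\gamma+o(1))\ln n$ as $n\to\infty$.
\end{theorem}

So the LP is within a logarithmic factor of the optimum even for the unrestricted problem, where the hardness factor is $n^{1-\varepsilon}$. Almost all of that hardness lies in solving the LP, that is, in finding one best module when the genes carry prices.

The logarithm is not caused by large weights. Call an instance \emph{unweighted} if $w_{uv}\in\{-1,1\}$ for every pair, as in the original model of~\cite{BBC}.

\begin{theorem}\label{thm:signs}
For every sufficiently large fixed $K$, it is NP-hard to approximate $\OPT_K$ within $\frac34\ln K$ on unweighted instances. Without a size bound, the maximum gain of an unweighted instance is NP-hard to approximate within any constant.
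\end{theorem}

Bullinger et al.\ proved hardness for weights in $\{-1,0,1\}$. They left open the case of symmetric weights in $\{-1,1\}$, even for constant ratios~\cite[Section~4.1]{BCMSZ}. The second statement settles the question for constant ratios.

\subsection{Discovering a limited number of modules}

In practice only a short list of modules is examined. Multi-Dendrix and CoMEt take its length as a parameter, and the experiments of~\cite{Hou} keep ten clusters. A limit of this kind prevents the oversampling in Algorithm~\ref{alg}, and it provably changes the threshold.

\begin{theorem}\label{thm:top}
Let $t$ be part of the input. For arbitrary weights, $\OPT_{K,t}$ can be approximated deterministically in time $n^{O(K)}$ within
\[
\Big(\frac14+o(1)\Big)\Big(\frac{\ln K}{\ln\ln K}\Big)^2 .
\]
For every $\varepsilon>0$ and every sufficiently large fixed $K$, achieving this with $\frac14-\varepsilon$ in place of $\frac14+o(1)$ is NP-hard, even for ME-CO weights.
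\end{theorem}

\section{Discussion and Conclusion}\label{sec:discussion}

We have found the best ratio with which a polynomial-time method can approximate the gain of modules of bounded size, with or without a limit on their number. The algorithm needs no normalization of the weights, so network and expression evidence can be added on any scale.

The results have two limitations. First, they are asymptotic worst-case statements. For the sizes $K\le15$ used in~\cite{Hou}, our bound does not improve on the matching bound, and we make no claim about performance on patient data. Second, the running time is exponential in $K$. It cannot be made polynomial in both $n$ and $K$ unless $\mathrm P=\mathrm{NP}$, because of the hardness at $K=n$~\cite{FKV}. The randomized rounding itself is polynomial in both, and it applies directly to an optimal solution found by column generation~\cite{MT}.

For unweighted instances the optimal ratio is $\Theta(\log K)$, with a leading constant between $3/4$ and $\gamma$. We do not know its value.

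{\small
\begin{thebibliography}{99}
\setlength{\itemsep}{0pt}
\bibitem{Vandin} F. Vandin, E. Upfal, B. J. Raphael. De novo discovery of mutated driver pathways in cancer. \emph{Genome Res.} 22, 2012.
\bibitem{Multi} M. D. M. Leiserson, D. Blokh, R. Sharan, B. J. Raphael. Simultaneous identification of multiple driver pathways in cancer. \emph{PLoS Comput. Biol.} 9, 2013.
\bibitem{Comet} M. D. M. Leiserson, H.-T. Wu, F. Vandin, B. J. Raphael. CoMEt: a statistical approach to identify combinations of mutually exclusive alterations in cancer. \emph{Genome Biol.} 16, 2015.
\bibitem{Hou} J. P. Hou, A. Emad, G. J. Puleo, J. Ma, O. Milenkovic. A new correlation clustering method for cancer mutation analysis. arXiv:1601.06476, 2016.
\bibitem{BBC} N. Bansal, A. Blum, S. Chawla. Correlation clustering. \emph{Mach. Learn.} 56, 2004.
\bibitem{PM} G. J. Puleo, O. Milenkovic. Correlation clustering with constrained cluster sizes and extended weights bounds. \emph{SIAM J. Optim.} 25, 2015.
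\bibitem{Ma} C. Ma, G. Chen, Y. Chen, G. Lin, J. Ma, L. Wang. Improved approximation algorithms for capacitated cluster editing. arXiv:2611.05916, 2026.
\bibitem{GW} M. Gr\"otschel, Y. Wakabayashi. A cutting plane algorithm for a clustering problem. \emph{Math. Program.} 45, 1989.
\bibitem{MT} A. Mehrotra, M. A. Trick. Cliques and clustering: a combinatorial approach. \emph{Oper. Res. Lett.} 22, 1998.
\bibitem{FKV} M. Flammini, B. Kodric, G. Varricchio. Strategyproof mechanisms for friends and enemies games. \emph{Artif. Intell.} 302, 2022.
\bibitem{BCMSZ} M. Bullinger, V. Chatziafratis, A. Methuku, P. Shahkar, J. A. Zeng. Welfare approximation in additively separable hedonic games. arXiv:2503.06017.
\bibitem{FK} T. A. Feo, M. Khellaf. A class of bounded approximation algorithms for graph partitioning. \emph{Networks} 20, 1990.
\bibitem{Levinger} C. Levinger, N. Hazon, S. Simola, A. Azaria. Coalition formation with bounded coalition size. arXiv:2306.01378.
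\bibitem{BR} M. Bullinger, R. Romen. Online coalition formation under random arrival or coalition dissolution. \emph{ESA}, 2023.
\bibitem{Berman} P. Berman. A $d/2$ approximation for maximum weight independent set in $d$-claw free graphs. \emph{SWAT}, 2000.
\bibitem{Neuwohner} M. Neuwohner. Passing the limits of pure local search for weighted $k$-set packing. \emph{SODA}, 2023.
\bibitem{HSS} E. Hazan, S. Safra, O. Schwartz. On the complexity of approximating $k$-set packing. \emph{Comput. Complexity} 15, 2006.
\bibitem{Cao} N. Cao, V. Cohen-Addad, E. Lee, S. Li, A. Newman, L. Vogl. Understanding the cluster linear program for correlation clustering. \emph{STOC}, 2024.
\bibitem{ABDR} I. Abraham, M. Babaioff, S. Dughmi, T. Roughgarden. Combinatorial auctions with restricted complements. \emph{EC}, 2012.
\bibitem{MPH} U. Feige, M. Feldman, N. Immorlica, R. Izsak, B. Lucier, V. Syrgkanis. A unifying hierarchy of valuations with complements and substitutes. arXiv:1408.1211.
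\bibitem{RT} P. Raghavan, C. D. Thompson. Randomized rounding: a technique for provably good algorithms and algorithmic proofs. \emph{Combinatorica} 7, 1987.
\bibitem{CW} M. Charikar, A. Wirth. Maximizing quadratic programs: extending Grothendieck's inequality. \emph{FOCS}, 2004.
\bibitem{Feige} U. Feige. A threshold of $\ln n$ for approximating set cover. \emph{J. ACM} 45, 1998.
\bibitem{Nisan} N. Nisan. The communication complexity of approximate set packing and covering. \emph{ICALP}, 2002.
\bibitem{BFGG} S. Barman, O. Fawzi, S. Ghoshal, E. G\"urp\i nar. Tight approximation bounds for maximum multi-coverage. \emph{IPCO}, 2020.
\bibitem{MS} T. S. Motzkin, E. G. Straus. Maxima for graphs and a new proof of a theorem of Tur\'an. \emph{Canad. J. Math.} 17, 1965.
\bibitem{AA} N. Ailon, N. Alon. Hardness of fully dense problems. \emph{Inform. Comput.} 205, 2007.
\bibitem{ALMSS} S. Arora, C. Lund, R. Motwani, M. Sudan, M. Szegedy. Proof verification and the hardness of approximation problems. \emph{J. ACM} 45, 1998.
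\bibitem{Raz} R. Raz. A parallel repetition theorem. \emph{SIAM J. Comput.} 27, 1998.
\end{thebibliography}}

\newpage
\section*{Supplement -- Performance Guarantees and Matching Lower Bounds}

\subsection*{S1. Analysis of the rounding algorithm}

\begin{definition}
A set $S\subseteq V$ is \emph{efficient} if $w(T)\le w(S)$ for every $T\subseteq S$.
\end{definition}

An efficient set has $w(S)\ge0$. Every set in the support of an optimal solution of \eqref{eq:lp} is efficient. Otherwise we could improve the solution by moving the mass of $S$ to a better subset $T$, or by deleting it if $|T|\le1$.

The first lemma pays for withdrawn vertices by charging them individually. Write $[x]_+=\max(x,0)$.

\begin{lemma}\label{lem:charge}
Let $S$ be efficient with $|S|\le K$. There are charges $c_v\ge0$ with $\sum_{v\in S}c_v\le7\sqrt K\,w(S)$ such that
\[
[w(S\setminus U)]_+\ \ge\ w(S)-\sum_{v\in U}c_v\qquad\text{for every }U\subseteq S.
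\]
\end{lemma}

\begin{proof}
Let $d_v=\sum_{u\in S\setminus\{v\}}w_{uv}=w(S)-w(S\setminus\{v\})$. Then $d_v\ge0$ and $\sum_{v\in S}d_v=2w(S)$.

Let $M$ be any matching in $S$, of total weight $w(M)$. Form a random set $T$ by taking one uniformly random endpoint of each pair of $M$ and each unmatched vertex with probability $1/2$, all independently. A pair of $M$ never lies in $T$, and any other pair lies in $T$ with probability $1/4$. Hence $(w(S)-w(M))/4=\ex\,w(T)\le w(S)$, that is, $-w(M)\le3w(S)$.

Now build $M$ greedily from the pairs of negative weight, in decreasing order of $|w_{uv}|$. Put $p_u=p_v=|w_{uv}|$ for $uv\in M$, and $p_v=0$ for unmatched $v$. Then $\sum_vp_v\le6w(S)$. A negative pair outside $M$ meets a pair of $M$ whose absolute weight is at least as large. Thus $w_{uv}\ge-(p_u+p_v)$ for all pairs in $S$, and
\[
w(S\setminus U)=w(S)-\sum_{v\in U}d_v+w(U)\ \ge\ w(S)-\sum_{v\in U}\big(d_v+(|U|-1)p_v\big).
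\]
Set $c_v=d_v+(\sqrt K-1)p_v+w(S)/\sqrt K$. If $|U|\le\sqrt K$, the claim follows from the last display. If $|U|>\sqrt K$, then $\sum_{v\in U}c_v\ge w(S)$ and the claim is trivial. The charges sum to at most $(2+6(\sqrt K-1)+\sqrt K)\,w(S)\le7\sqrt K\,w(S)$.
\end{proof}

\begin{lemma}\label{lem:round}
The expected gain of Algorithm~\ref{alg} is at least
\[
\frac{L}{B^2}\Big(1-7\sqrt K\,e^{-Lh(B/L)}\Big)\LP_{K,t}.
\]
An output with at least this gain can be found deterministically in time $(nB)^{O(K)}$.
\end{lemma}

\begin{proof}
Given the draws, both vertices of a pair in $T_j$ choose $j$ with probability $1/B^2$. The conditional expected gain is therefore $\Phi/B^2$, where $\Phi=\sum_j[w(S_j\setminus U)]_+$.

Condition on $S_j=S$. A vertex $v\in S$ lies in $U$ exactly when at least $B$ other draws contain it. The number of these draws is binomial with mean at most $L$. By the Chernoff bound, $v\in U$ has conditional probability at most $\eta=e^{-Lh(B/L)}$. Lemma~\ref{lem:charge} gives
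\[
\ex\,\Phi\ \ge\ Lt\sum_S\frac{z_S}{t}\,(1-7\sqrt K\eta)\,w(S)=L(1-7\sqrt K\eta)\,\LP_{K,t}.
\]

To derandomize, fix the draws one at a time without decreasing the conditional expectation of $\Phi$. Given $S_j=S$, the $j$th term of $\Phi$ depends only on the numbers of draws containing each vertex of $S$, truncated at $B+1$. The joint distribution of these numbers has at most $(B+2)^K$ states and is computed by dynamic programming over the draws. So the conditional expectations can be computed. Then fix the choices in Step~4 in the same way, using the fact that the gain is a sum over pairs.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorems~\ref{thm:main}, \ref{thm:gap} and \ref{thm:top}]
We may assume that $K$ is large, since a matching suffices for bounded $K$. Let $\ell=\frac12\ln K+\ln\ln K$. If $Lh(B/L)\ge\ell$, the factor in parentheses in Lemma~\ref{lem:round} is at least $1-7/\ln K$.

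\textbf{Case 1:} \emph{The number of modules is free.} Take $t=n$, $L=\lceil\ell/h(\beta_*)\rceil$ and $B=\lceil\beta_*L\rceil$. Then $B^2/L=(1+o(1))\beta_*^2\,\ell/h(\beta_*)=(\gamma+o(1))\ln K$. The problem without a size bound is the case $K=n$.

\textbf{Case 2:} \emph{At most $t$ modules are allowed.} Take $L=1$, and let $B$ be the least positive integer with $h(B)\ge\ell$. Then $B=(\frac12+o(1))\ln K/\ln\ln K$, and the ratio is $(1+o(1))B^2$.
\end{proof}

\subsection*{S2. A lower bound for Poisson-type tails}

From now on $\Lambda$ is a large integer, and asymptotic notation refers to $\Lambda\to\infty$, uniformly over instances. Put
\[
\delta=\Lambda^{-20},\qquad \theta=1-\Lambda^{-1/2},\qquad \Gamma=\{\theta^j: j=0,1,2,\dots,\ \theta^j\ge\Lambda^{-3}\}.
\]
Note that $|\Gamma|=O(\sqrt\Lambda\ln\Lambda)$. For $x\in[0,1]$, let $\langle x\rangle$ be the largest element of $\Gamma\cup\{0\}$ that does not exceed $x$. Either $\langle x\rangle\ge\theta x$ or $\theta x<\Lambda^{-3}$, so
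\begin{equation}\label{eq:grid}
\langle x\rangle^2\ge\theta^2x^2-\Lambda^{-3}x .
\end{equation}

The next lemma shows that shares of unequal sizes do no better than the equal shares of Algorithm~\ref{alg}.

\begin{lemma}\label{lem:tail}
Fix $\varepsilon\in(0,1]$ and let $\Lambda$ be sufficiently large. Let $Z_1,\dots,Z_R$ be independent variables with values in $\Gamma\cup\{0\}$. Suppose that $\Pr[Z_q\ne0]\le\delta$ for all $q$, and that $\Pr[\sum_qZ_q>1]<e^{-\Lambda}$. Put $\sigma=\sum_q\ex Z_q^2$ and $\lambda=\sum_q\Pr[Z_q\neq0]$. Then
\[
\text{(i)}\quad\sigma\le\frac{1+\varepsilon}{2\gamma\Lambda},\qquad\qquad
\text{(ii)}\quad\sigma\le\big((1+\varepsilon)^2\lambda+\varepsilon\big)\Big(\frac{\ln\Lambda}{\Lambda}\Big)^2 .
\]
\end{lemma}

\begin{proof}
To \emph{thin} the variables is to replace each of them by $0$, independently, with a probability that may depend on its value. Thinning preserves the hypotheses.

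\textbf{Comparison with Poisson variables.} Divide the nonzero values into classes, and let $\lambda_g$ be the expected number of variables in class $g$. Let $k_g\ge1$ be integers with sum $k$. We claim that if $\lambda_g\ge\Lambda^{-3}$ for all $g$, $\sum_g\lambda_g\le\Lambda^6$ and $k\le\Lambda^8$, then
\begin{equation}\label{eq:poisson}
\Pr[\text{exactly $k_g$ variables lie in class $g$, for every $g$}]\ \ge\ \frac12\prod_g\frac{e^{-\lambda_g}\lambda_g^{k_g}}{k_g!}.
\end{equation}
Sum over the choices of the $k$ indices of the nonzero variables, selecting these indices one at a time. When we select an index for class $g$, the indices already used account for at most $k\delta$ of the sum $\lambda_g=\sum_q\Pr[Z_q\text{ lies in class }g]$. Hence the probability is at least
\[
\prod_q\Pr[Z_q=0]\cdot\prod_g\frac{(\lambda_g-k\delta)^{k_g}}{k_g!}.
\]
Since $1-p\ge e^{-p-p^2}$ for $0\le p\le\frac12$, the first product is at least $\exp(-\sum_g\lambda_g-\Lambda^{-14})$. Also $\prod_g(1-k\delta/\lambda_g)^{k_g}\ge1-k^2\delta\Lambda^3\ge1-1/\Lambda$. This proves \eqref{eq:poisson}.

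\textbf{Proof of (i).} Suppose that (i) fails. Treat each $g\in\Gamma$ as a class, so that $\sigma=\sum_g\lambda_gg^2$. Thin uniformly until $\sigma=(1+\varepsilon)/(2\gamma\Lambda)$, and then remove all values $g$ with $\lambda_g<\Lambda^{-3}$. The removal lowers $\sigma$ by at most $|\Gamma|\Lambda^{-3}$. For the new variables,
\[
\frac{1+\varepsilon/2}{2\gamma\Lambda}\le\sigma\le1,\qquad\sum_g\lambda_g\le\Lambda^6\sigma\le\Lambda^6 .
\]
For each remaining $g$, let $\beta_g=\max(1,g/\sigma)\le7\Lambda$ and $k_g=\lfloor\beta_g\lambda_g\rfloor+1$. Then $k\le7\Lambda^7+|\Gamma|\le\Lambda^8$. On the event in \eqref{eq:poisson},
\[
\sum_qZ_q=\sum_gg\,k_g>\sum_g\lambda_gg^2/\sigma=1 .
\]
From $k_g!\le ek_g(k_g/e)^{k_g}$ we get $e^{-\lambda_g}\lambda_g^{k_g}/k_g!\ge e^{-\lambda_gh(k_g/\lambda_g)}/(ek_g)$. Since $h'=\ln$ and $0<k_g-\beta_g\lambda_g\le1$,
\[
\lambda_gh(k_g/\lambda_g)\le\lambda_gh(\beta_g)+\ln(k_g/\lambda_g)\le\lambda_gh(\beta_g)+11\ln\Lambda .
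\]
By \eqref{eq:gamma} and $h(1)=0$, we have $h(\beta_g)\le(g/\sigma)^2/(2\gamma)$. Therefore
\[
-\ln\Pr\Big[\sum_qZ_q>1\Big]\le\sum_g\frac{\lambda_gg^2}{2\gamma\sigma^2}+O(|\Gamma|\ln\Lambda)
=\frac1{2\gamma\sigma}+o(\Lambda)\le\frac{\Lambda}{1+\varepsilon/2}+o(\Lambda).
\]
This is less than $\Lambda$, a contradiction.

\textbf{Proof of (ii).} We claim that for each fixed $b\in(1,4]$ and large $\Lambda$,
\begin{equation}\label{eq:large}
\sum_q\Pr[Z_q>b\ln\Lambda/\Lambda]\le\Lambda^{1-b}.
\end{equation}
If not, treat the values above $b\ln\Lambda/\Lambda$ as one class, remove all other values, and thin until the expected size of the class is $\mu=\Lambda^{1-b}\in[\Lambda^{-3},1]$. Let $k=\lceil\Lambda/(b\ln\Lambda)\rceil\le\Lambda/\ln\Lambda$. Any $k$ variables in the class sum to more than $1$. By \eqref{eq:poisson}, this happens with probability at least $(\mu/k)^k/(2e)$. The negative logarithm of this bound is at most
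\[
2+\Big(\frac{\Lambda}{b\ln\Lambda}+1\Big)(b\ln\Lambda-\ln\ln\Lambda)<\Lambda,
\]
a contradiction. Now split the values at $(1+\varepsilon)\ln\Lambda/\Lambda$ and at $4\ln\Lambda/\Lambda$, and apply \eqref{eq:large} with $b=1+\varepsilon$ and $b=4$. We obtain
\[
\sigma\le\big((1+\varepsilon)^2\lambda+16\Lambda^{-\varepsilon}\big)(\ln\Lambda/\Lambda)^2+\Lambda^{-3},
\]
which implies (ii).
\end{proof}

\subsection*{S3. From Label Cover to fractional matchings}

A \emph{Label Cover} instance is a bipartite graph with sides $X$ and $Y$, together with a map $\pi_{xy}:[R]\to[R]$ for each edge $xy$. All vertices of $X$ have degree $d$, and all vertices of $Y$ have degree $D$. A labeling $\phi:X\cup Y\to[R]$ satisfies the edge $xy$ if $\pi_{xy}(\phi(x))=\phi(y)$. The \emph{value} of the instance is the largest fraction of edges satisfied by a labeling. We write $m=|X|$.

We use the following standard consequence of the PCP theorem~\cite{ALMSS} and of parallel repetition~\cite{Raz}, applied to the regular 3SAT instances of~\cite{Feige}.

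\begin{quote}
\emph{There is an absolute constant $c_0$ such that for every $s\in(0,\frac12]$ there are $d,D,R\le s^{-c_0}$ for which it is NP-hard to distinguish instances of value $1$ from instances of value at most $s$.}
\end{quote}

We take $s=\Lambda^{-26}$, and we may assume $c_0\ge3$. All instances below have $d,D,R\le s^{-c_0}=\Lambda^{O(1)}$.

A \emph{fractional matching} of an indexed family of sets $\eff$ is a vector $f\in\mathbb R_{\ge0}^{\eff}$ with $\sum_{F\ni e}f_F\le1$ for every element $e$. We write $\|f\|^2=\sum_Ff_F^2$.

\begin{lemma}\label{lem:family}
For fixed $\Lambda$, a Label Cover instance can be transformed in polynomial time into a family $\eff$ of $mR$ nonempty sets of size at most $r$, where $e^\Lambda\le r\le e^\Lambda\Lambda^{O(1)}$, with the following properties.
\begin{enumerate}
\item[(a)] If the value is $1$, then $\eff$ has $m$ pairwise disjoint members.
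\item[(b)] If the value is at most $s$, then every fractional matching satisfies $\|f\|^2\le(1+o(1))\,m/(2\gamma\Lambda)$. If in addition $f$ has at most $m$ nonzero entries, then $\|f\|^2\le(1+o(1))\,m(\ln\Lambda/\Lambda)^2$.
\item[(c)] If all maps $\pi_{xy}$ are bijections, then every element lies in exactly $R$ members of $\eff$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{The gadget.} A \emph{profile} is a $D\times R$ matrix $A$ with entries in $\Gamma\cup\{0\}$. A point $\omega\in[D]^R$ \emph{overloads} $A$ if $\sum_{q}A(\omega_q,q)>1$. Choose
\[
n_0=\big\lceil e^\Lambda\big(DR\ln(|\Gamma|+1)+1\big)\big\rceil
\]
independent uniform points of $[D]^R$. If a profile is overloaded by at least an $e^{-\Lambda}$ fraction of $[D]^R$, the probability that no chosen point overloads it is at most $e^{-1}(|\Gamma|+1)^{-DR}$. By the union bound, there is a set $\Omega$ of at most $n_0$ points that contains an overloading point for every such profile. This set depends only on $\Lambda$, $D$ and $R$.

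\textbf{The family.} List the neighbors of each $y\in Y$ as $y[1],\dots,y[D]$. For $x\in X$ and $p\in[R]$, let
\[
F_{x,p}=\{x\}\cup\big\{(y,\omega): y\text{ is adjacent to }x,\ \omega\in\Omega,\ y[\omega_{\pi_{xy}(p)}]=x\big\}.
\]
These sets have size at most $r=1+dn_0$.

Suppose that $\phi$ satisfies all edges. Then $(y,\omega)\in F_{x,\phi(x)}$ forces $x=y[\omega_{\phi(y)}]$, so the sets $F_{x,\phi(x)}$ are disjoint. This proves (a). If the maps are bijections, each $q\in[R]$ gives exactly one member containing $(y,\omega)$, namely the one with $x=y[\omega_q]$ and $p=\pi_{xy}^{-1}(q)$. These members are distinct and there are no others. Each $x\in X$ also lies in $R$ members, which proves (c).

\textbf{Soundness.} Let $f$ be a fractional matching. The constraint at the element $x$ gives $\sum_pf_{x,p}\le1$. For $y\in Y$ define a profile and two numbers by
\[
A_y(i,q)=\Big\langle\sum_{p:\ \pi_{y[i]y}(p)=q}f_{y[i],p}\Big\rangle,\qquad
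\sigma_y=\frac1D\sum_{i,q}A_y(i,q)^2,\qquad
\lambda_y=\frac{|\{(i,q):A_y(i,q)\ne0\}|}{D}.
\]
Each row of $A_y$ sums to at most $1$, so $\sigma_y\le1$. Merging nonnegative numbers cannot decrease the sum of their squares, and it cannot increase the number of nonzero terms. By \eqref{eq:grid} and the regularity of the graph, a uniformly random $y$ therefore satisfies
\begin{equation}\label{eq:average}
\ex_y\,\sigma_y\ge\theta^2\|f\|^2/m-\Lambda^{-3},\qquad \ex_y\,\lambda_y\le|\operatorname{supp}f|/m .
\end{equation}

Call $y$ \emph{decodable} if some column $q$ of $A_y$ has more than $\delta D$ nonzero entries. Give each decodable $y$ such a label $q$. Give each $x$ a random label that equals $p$ with probability at least $f_{x,p}$. If $A_y(i,q)\ne0$, the label of $y[i]$ projects to $q$ with probability at least $\Lambda^{-3}$. So at a decodable vertex, the expected fraction of satisfied edges is at least $\delta\Lambda^{-3}=\Lambda^{-23}$. As the value is at most $\Lambda^{-26}$, at most a $\Lambda^{-3}$ fraction of $Y$ is decodable.

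Suppose that $y$ is not decodable. For uniform $\omega\in[D]^R$, the variables $Z_q=A_y(\omega_q,q)$ are independent, and each is nonzero with probability at most $\delta$. For $\omega\in\Omega$,
\[
\sum_qA_y(\omega_q,q)\le\sum_{F\ni(y,\omega)}f_F\le1 .
\]
No point of $\Omega$ overloads $A_y$, and hence $\Pr[\sum_qZ_q>1]<e^{-\Lambda}$. Lemma~\ref{lem:tail} applies with $\sigma=\sigma_y$ and $\lambda=\lambda_y$. Averaging over $y$ and using \eqref{eq:average}, we find that for every fixed $\varepsilon$ and large $\Lambda$,
\[
\frac{\theta^2\|f\|^2}{m}\le2\Lambda^{-3}+\min\bigg\{\frac{1+\varepsilon}{2\gamma\Lambda},\ \Big((1+\varepsilon)^2\frac{|\operatorname{supp}f|}{m}+\varepsilon\Big)\Big(\frac{\ln\Lambda}{\Lambda}\Big)^2\bigg\}.
\]
Since $\theta\to1$ and $\varepsilon$ is arbitrary, (b) follows.
\end{proof}

\subsection*{S4. From fractional matchings to clustering weights}

Let $\eff$ be the family of Lemma~\ref{lem:family}. Let $I$ consist of one index for each member $F$ and one for each element $e$ of $\bigcup\eff$. The \emph{block} of $F$ consists of the index $F$ and the indices $e\in F$. Put $H=\Lambda r$, and define a symmetric matrix $Q$ on $I$ as follows:
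\begin{itemize}
\item $Q_{FF}=1-\Lambda|F|$ and $Q_{ee}=-\Lambda$;
\item $Q_{Fe}=\Lambda$ if $e\in F$, and $Q_{ee'}=0$ if the distinct elements $e,e'$ lie in a common member;
\item $Q_{ij}=-H$ if no block contains both $i$ and $j$.
\end{itemize}
All entries have absolute value at most $H$. Choose an integer $N\ge\Lambda^4Rr$, and replace each $i\in I$ by a class $V_i$ of $N$ vertices. For distinct $u\in V_i$ and $v\in V_j$, let $w_{uv}=Q_{ij}$. Let $\widehat F$ be the union of the classes in the block of $F$. It has at most $(r+1)N$ vertices, and disjoint members $F$ give disjoint sets $\widehat F$.

\begin{lemma}\label{lem:weights}
We have $w(\widehat F)\ge N^2/2$ for every $F\in\eff$. Conversely, let $\cee$ be a clustering with $t$ modules, of any sizes. Then there is a fractional matching $f$ with at most $t$ nonzero entries such that
\[
\gain(\cee)\le\frac{N^2}{2}\big(\theta^{-2}\|f\|^2+2m\Lambda^{-3}\big).
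\]
\end{lemma}

\begin{proof}
For a vertex set $C$, let $\xi^C_i=|C\cap V_i|/N$. Then
\begin{equation}\label{eq:form}
2w(C)=N^2(\xi^C)^{\top}Q\,\xi^C-N\sum_iQ_{ii}\,\xi^C_i .
\end{equation}
For $C=\widehat F$ the quadratic form equals $1$. The diagonal of $Q$ is negative, so $w(\widehat F)\ge N^2/2$.

\textbf{Diagonal terms.} There are $mR$ members and at most $mRr$ elements, so $\sum_i|Q_{ii}|\le2\Lambda mRr$. Summed over the modules of $\cee$, the last term of \eqref{eq:form} contributes at most $2N\Lambda mRr\le2N^2m\Lambda^{-3}$.

\textbf{Quadratic terms.} Fix a module $C$. Suppose that $\xi^C$ is positive at two distinct members $F$ and $F'$. Transfer mass between these two coordinates, keeping their sum fixed and both nonnegative. The quadratic form is convex along this segment, because $Q_{FF}+Q_{F'F'}-2Q_{FF'}\ge2-2\Lambda r+2H>0$. So we can make one of the two coordinates zero without decreasing the form.

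Repeating this step leaves a single member $F_C$ with a coordinate $\alpha_C\ge0$, and zero at all other members. The element coordinates have not changed. Dropping nonpositive terms, we obtain
\[
(\xi^C)^{\top}Q\,\xi^C\le\alpha_C^2-\Lambda\sum_{e\in F_C}(\xi^C_e-\alpha_C)^2 .
\]
Let $\cee'$ be the set of modules for which the right side is positive. For $C\in\cee'$ and $e\in F_C$, we have $\xi^C_e\ge(1-\Lambda^{-1/2})\alpha_C=\theta\alpha_C$. Put
\[
f_F=\theta\sum_{C\in\cee':\,F_C=F}\alpha_C .
\]
Since $\sum_C\xi^C_e\le1$ for every $e$, this is a fractional matching, and it has at most $t$ nonzero entries. The quadratic forms of all modules sum to at most $\sum_{C\in\cee'}\alpha_C^2\le\theta^{-2}\|f\|^2$.
\end{proof}

We next show that these weights can be produced by mutation data.

\begin{lemma}\label{lem:data}
Let the $w_{uv}$ be integers of absolute value at most $W$, where $W\ge1$ is an integer. In time polynomial in $n$ and $W$, one can add vertices that have weight $-W$ to all other vertices, and construct a mutation matrix and an integer $P$, such that the ME-CO weights satisfy $w^+_{uv}-w^-_{uv}=w_{uv}/P$ for all pairs.
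\end{lemma}

\begin{proof}
Add $O(n)$ such vertices, so that the fraction of pairs of weight $-W$ exceeds $J/100$ by a fixed margin. Let $n'$ be the new number of vertices. Choose $P\ge W$ such that $aP$ is an integer and $(a-1)P\ge2Wn'$.

Create $P-W$ patients in whom all genes are mutated. For each pair $uv$, create $W-w_{uv}$ patients in whom exactly $u$ and $v$ are mutated. Each gene is now mutated in at most $P+2Wn'\le aP$ patients. Add patients with a single mutation until $|\mathcal S(u)|=aP$ for all $u$. Then
\[
|\mathcal S(u)\cap\mathcal S(v)|=P-w_{uv},\qquad|\mathcal S(u)\triangle\mathcal S(v)|=2(a-1)P+2w_{uv}>0 .
\]
The symmetric difference is smallest on the pairs of weight $-W$, so $T(J)$ equals its minimum. By \eqref{eq:meco}, $w^+_{uv}=1$ and $w^-_{uv}=1-w_{uv}/P$. No pair needs rescaling.
\end{proof}

Making an added vertex a singleton never lowers the gain or increases the number of modules. Lemma~\ref{lem:data} therefore preserves all the optima that we consider, up to the factor $P$.

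\subsection*{S5. Proofs of the lower bounds}

Put $G=mN^2/2$. Lemmas~\ref{lem:family} and~\ref{lem:weights} give the following.
\begin{itemize}
\item If the Label Cover value is $1$, some clustering with $m$ modules, each of size at most $(r+1)N$, has gain at least $G$.
\item If the value is at most $s$, every clustering has gain at most $(1+o(1))\,G/(2\gamma\Lambda)$.
\item If the value is at most $s$, every clustering with at most $m$ modules has gain at most $(1+o(1))\,G(\ln\Lambda/\Lambda)^2$.
\end{itemize}
The last two statements hold for clusters of any size.

\begin{proof}[Proof of the lower bounds in Theorems~\ref{thm:main} and \ref{thm:top}]
Take $N=\Lambda^4Rr$, so that $(r+1)N\le e^{2\Lambda}\Lambda^{O(1)}$. Given a large $K$, let
\begin{equation}\label{eq:Lambda}
\Lambda=\big\lfloor\tfrac12\ln K-c_1\ln\ln K\big\rfloor,
\end{equation}
where the absolute constant $c_1$ is large enough to make $(r+1)N\le K$. For fixed $K$ the reduction takes polynomial time, and the weights are bounded integers. The gap between the two cases is at least $(1-o(1))\,2\gamma\Lambda=(\gamma-o(1))\ln K$. With $t=m$, it is at least
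\[
(1-o(1))\Big(\frac{\Lambda}{\ln\Lambda}\Big)^2=\Big(\frac14-o(1)\Big)\Big(\frac{\ln K}{\ln\ln K}\Big)^2 .
\]
Lemma~\ref{lem:data} transfers both gaps to ME-CO weights.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:gap}]
Let $R=2/s$ and $m=d=D=s^{-3}$. Take the complete bipartite graph with $m$ vertices on each side, and let the $\pi_{xy}$ be independent uniform permutations. A fixed labeling satisfies each edge independently with probability $s/2$. By Hoeffding's inequality, it satisfies more than an $s$ fraction of the edges with probability at most $\exp(-m^2s^2/2)$. For large $\Lambda$ this is less than $R^{-2m}$. Hence some choice of permutations has value at most $s$.

Apply the construction to this instance with $N=\Lambda^4Rr$. It has at most $mR(r+1)N\le e^{2\Lambda}\Lambda^{O(1)}$ vertices in total. This is at most $K$ if $c_1$ in \eqref{eq:Lambda} is large enough, and we add vertices with zero weights to make $n=K$. By Lemma~\ref{lem:family}(c), giving mass $1/R$ to every $\widehat F$ is feasible for \eqref{eq:lp}. Thus $\LP_K\ge G$, while $\OPT_K\le(1+o(1))\,G/(\gamma\ln K)$. Since $n=K$, this proves both statements.
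\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:signs}]
Take $N=r^7$, which is at least $\Lambda^4Rr$ for large $\Lambda$. We replace the weights $Q_{ij}/H\in[-1,1]$ by signs. If no block contains both $i$ and $j$, the weight is already $-1$. There are at most $mR(r+1)^2$ other index pairs $\{i,j\}$, counting those with $i=j$.

For such an index pair, give the at most $N^2$ vertex pairs joining $V_i$ to $V_j$ independent random signs with mean $Q_{ij}/H$. Fix a partition of $V_i\cup V_j$, and add up the signs of those pairs that lie inside a part. By Hoeffding's inequality, this sum deviates from its mean by more than $3N^{3/2}\sqrt{\ln N}$ with probability at most $2N^{-9N/2}$. There are at most $(2N)^{2N}$ partitions, so some choice of signs has no such deviation for any partition. As $N$ is a constant, we can find this choice by exhaustive search.

For every clustering, the gain in the resulting unweighted instance differs from $1/H$ times its former gain by at most
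\[
3mR(r+1)^2N^{3/2}\sqrt{\ln N}\ \le\ \frac GH\cdot\frac{\Lambda^{O(1)}}{\sqrt r}\ =\ \frac GH\cdot o(1/\Lambda),
\]
where we used $r\ge e^\Lambda$. So the gap $(1-o(1))\,2\gamma\Lambda$ persists.

When the Label Cover value is $1$, the modules have size at most $(r+1)r^7\le e^{8\Lambda}\Lambda^{O(1)}$. We can therefore take $\Lambda=(\frac18-o(1))\ln K$. The gap is $(\gamma/4-o(1))\ln K$, which exceeds $\frac34\ln K$ for large $K$. Finally, when the value is at most $s$, the upper bound on the gain holds for clusters of any size. The same gap thus applies to the problem without a size bound, and it exceeds any given constant once $\Lambda$ is large enough.
\end{proof}

\end{document}
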